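\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ol}{\overline}
\newcommand{\dil}[1]{{\textstyle\bigvee^{#1}}}
\newcommand{\ero}[1]{{\textstyle\bigwedge^{#1}}}

\title{Obtaining the output distributions of the $LULU$-operators $L_nU_n$ and $C_n$ by counting runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent, identically distributed input, Anguelov, Butler, Rohwer and Wild derive a closed formula for the output distribution of $L_nU_n$, and a recursion for that of $C_n=L_nU_n\cdots L_1U_1$, by a calculus based on inclusion-exclusion. We obtain both results, in a few lines each, from one elementary lemma about runs in binary sequences. The proof gives a meaning to each term of the recursion and shows that the recursion holds for every stationary input.
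\end{abstract}

\section{Introduction}

Rohwer's smoothers $L_n$ and $U_n$ remove from a sequence its narrow peaks and its narrow pits, respectively \cite{Rohwer}. Among their compositions, known as $LULU$-operators, the most prominent are $L_nU_n$, the alternating sequential filter $C_n=L_nU_n\cdots L_1U_1$, and their duals. Suppose that such an operator $S$ is applied to a sequence $X=(X_i)_{i\in\Z}$ of independent, identically distributed (i.i.d.) random variables. Then $P((SX)_i\le t)$ is a polynomial $\phi_S(p)$ in $p=P(X_i\le t)$, the \emph{distribution transfer} of $S$. The two theorems of Anguelov, Butler, Rohwer and Wild \cite[Theorems 11 and 12]{ABRW} on these polynomials give

1. a closed formula for $\phi_{L_nU_n}$, and dually for $\phi_{U_nL_n}$;

2. a recursion $\phi_{C_n}=\phi_{C_{n-1}}+n(G_{2n}-G_{2n-1})$, where $G_{2n}$ and $G_{2n-1}$ are the probabilities of two explicit patterns.

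In \cite{ABRW} the first result is credited to Conradie, de Wet and Jankowitz \cite{CWJ} and, independently, to Butler \cite{Butler}; the second is due to Butler. Both are proved there with Butler's expansion calculus. An inclusion-exclusion identity and its dual are applied repeatedly, the resulting signed sums are combined, and the surviving terms are evaluated by a lemma quoted from \cite{Butler}. For a fixed $n$ the polynomials can also be found with Wild's general algorithm \cite{Wild}.

The proof given here asks directly how likely it is that a smoothing step changes a given entry. After thresholding, the step erases certain short runs, so the answer is a sum over disjoint events. One lemma writes down this sum. Applied once it gives the first result, and applied twice it gives the second. There is no inclusion-exclusion and no induction, and nothing is quoted from elsewhere.

The ingredients are classical. Reduction to binary sequences is the threshold decomposition underlying stack filters \cite{WCG}. Erasure of short runs is the standard description of $L_n$ and $U_n$ \cite{Rohwer}, and the effect of morphological operators on random binary sequences is studied in \cite{Haralick}. The merging of adjacent dilations and the sequences $A,B$ of Section 4.2 come from \cite{ABRW}. Lemma 9 of that paper identifies patterns similar to ours in the case of a single dilation. To our recollection, Stevenson and Arce \cite{SA} had already obtained the first result by thresholding, in the language of openings and closings. We have not been able to consult \cite{Butler,CWJ,SA}, and our count for $L_nU_n$ alone may be close to an argument in one of them. The contribution of this note is the common lemma and the short proof of the recursion that comes with it.

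Section 2 fixes the notation and Section 3 proves the lemma. The two theorems are deduced in Section 4.

\section{The $LULU$-operators on binary sequences}

For $x\in\R^\Z$ and $r\ge0$, dilation and erosion are defined by
\[
(\dil{r}x)_i=\max(x_i,\dots,x_{i+r}),\qquad
(\ero{r}x)_i=\min(x_{i-r},\dots,x_i).
\]
Clearly $\dil{r}\dil{s}=\dil{r+s}$ and $\ero{r}\ero{s}=\ero{r+s}$. Put
\[
L_n=\dil{n}\ero{n},\qquad U_n=\ero{n}\dil{n},\qquad
C_n=L_nU_n\cdots L_1U_1,\qquad \mathcal F_n=U_nL_n\cdots U_1L_1,
\]
and let $C_0$ and $C_{-1}$ be the identity.

Fix $t\in\R$ and replace each entry $\le t$ by $0$ and each entry $>t$ by $1$. This replacement commutes with maxima and minima, hence with all our operators. We may therefore assume from now on that all sequences are binary.

A random sequence $Y$ is \emph{stationary} if its law is shift invariant. Dilations and erosions preserve this property. For stationary $Y$ and a binary word $v$ of length $|v|$, write
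\[
[v]_Y=P(Y_1Y_2\cdots Y_{|v|}=v).
\]
In a word, exponents denote repetition, and $\ol v$ arises from $v$ by exchanging $0$ and $1$. For i.i.d.\ input $X$ we have $p=[0]_X$, $q:=1-p=[1]_X$ and $\phi_S(p)=[0]_{SX}$.

A \textbf{run} is a maximal block of consecutive equal entries; it may be infinite. By definition, $(L_nx)_i=1$ if and only if $i$ lies in a block of $n+1$ consecutive ones of $x$. Thus
\begin{equation}\label{erase}
L_n\text{ turns the runs of ones of length}\le n\text{ into zeros, and changes nothing else.}
\end{equation}
The same holds for $U_n$ with zeros and ones exchanged. Finally, the \textbf{dual} sequence $x^*$, given by $x^*_i=1-x_{-i}$, satisfies
\begin{equation}\label{dual}
(\dil{r}x)^*=\ero{r}x^*,\qquad (\ero{r}x)^*=\dil{r}x^*.
\end{equation}
So passing to duals also exchanges $L_n$ and $U_n$.

\section{Counting the erased runs}

Call a nonempty word an \textbf{$r$-gap} if its first and last letters are $1$ and it does not contain $0^{r+1}$. The shortest $r$-gap is the single letter $1$.

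\noindent\textbf{Example 1.} The first row below, continued by zeros on both sides, shows the $2$-gaps $101$ and $1$, each flanked by $000$.
\[
\begin{array}{r|cccccccccccccc}
y&0&0&0&1&0&1&0&0&0&0&1&0&0&0\\
z=\ero{1}\dil{2}y&0&0&1&1&1&1&0&0&0&1&1&0&0&0\\
L_2z&0&0&1&1&1&1&0&0&0&0&0&0&0&0
\end{array}
\]
Each gap becomes a run of ones of $z$ which is longer by $2-1=1$. Then $L_2$ erases the shorter of these runs.

\begin{lemma}\label{count}
Let $Y$ be a stationary binary sequence, let $n\ge1$ and $r\ge s\ge0$, and put $d=r-s$. In the sums below, $w$ ranges over the $r$-gaps with $|w|+d\le n$.
\begin{itemize}
\item[a)] If $Z=\ero{s}\dil{r}Y$, then
$\displaystyle\ [0]_{L_nZ}=[0]_Z+\sum_w(|w|+d)\,[0^{r+1}w\,0^{r+1}]_Y$.
\item[b)] If $Z=\dil{s}\ero{r}Y$, then
$\displaystyle\ [0]_{U_nZ}=[0]_Z-\sum_w(|w|+d)\,[1^{r+1}\ol w\,1^{r+1}]_Y$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Call a run of zeros of $Y$ \emph{long} if it has at least $r+1$ entries. We have $Z_i=0$ if and only if $Y_j=\dots=Y_{j+r}=0$ for some $j$ with $j\le i\le j+s$. Hence a long run on the interval $[a,b]$ (infinite ends allowed) yields zeros of $Z$ on the nonempty interval $[a,b-d]$, and $Z$ has no other zeros.

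The finite runs of ones of $Z$ therefore correspond bijectively to the stretches of $Y$ between two consecutive long runs, that is, to the occurrences in $Y$ of words $0^{r+1}w\,0^{r+1}$ with $w$ an $r$-gap. The run occupies the positions of $w$ and the $d$ positions before them.

By (\ref{erase}), $[0]_{L_nZ}-[0]_Z$ is the probability that the origin lies in such a run with $|w|+d\le n$. For a given $w$ there are $|w|+d$ placements in which the run covers the origin. By stationarity each has probability $[0^{r+1}w\,0^{r+1}]_Y$. All these events are disjoint, because the run through the origin determines both $w$ and its placement. Adding their probabilities proves a).

b) Apply a) to $Y^*$ and use (\ref{dual}), noting that reversal permutes the $r$-gaps of each length.
\end{proof}

\section{The distribution transfer of $L_nU_n$ and $C_n$}

\subsection{The closed formula for $L_nU_n$ and $U_nL_n$}

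\begin{theorem}\label{LU}
{\rm\cite[Theorem 11]{ABRW}} For i.i.d.\ input and every $n\ge1$,
\begin{align}
\phi_{L_nU_n}(p)&=p^{n+1}+np^{n+1}q+p^{2n+2}q+\tfrac12(n-1)(n+2)p^{2n+2}q^2,\label{fLU}\\
\phi_{U_nL_n}(p)&=1-\phi_{L_nU_n}(q)\nonumber\\
&=1-q^{n+1}-npq^{n+1}-pq^{2n+2}-\tfrac12(n-1)(n+2)p^2q^{2n+2}.\label{fUL}
\end{align}
\end{theorem}

\begin{proof}
We have $(U_nX)_0=0$ if and only if some block of $n+1$ zeros of $X$ covers the origin. The leftmost such block either starts at $-n$, or starts at one of the next $n$ positions and is preceded by a $1$. Hence $[0]_{U_nX}=p^{n+1}+np^{n+1}q$.

Now apply Lemma \ref{count}a) with $Y=X$ and $r=s=n$. A word of length $k\le n$ is an $n$-gap as soon as it begins and ends with $1$. These words have total probability $q$ if $k=1$, and $q^2$ if $k\ge2$. The flanking zeros contribute the factor $p^{2n+2}$. So
\[
\phi_{L_nU_n}(p)=p^{n+1}+np^{n+1}q+p^{2n+2}\bigl(q+(2+\dots+n)q^2\bigr),
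\]
which is (\ref{fLU}). Formula (\ref{fUL}) follows because $(U_nL_nX)^*=L_nU_nX^*$ and $X^*$ is i.i.d.\ with $[0]_{X^*}=q$.
\end{proof}

\subsection{The recursion for $C_n$ and $\mathcal F_n$}

For $n\ge1$ put, as in \cite{ABRW},
\[
A=\dil{n-1}C_{n-2}X,\qquad B=\ero{2n-2}A,
\]
\[
G_{2n-1}=[1^{2n-1}\,0\,1^{2n-1}]_A,\qquad G_{2n}=[0^{2n}\,1\,0^{2n}]_B.
\]
In the notation of that paper, $G_{2n-1}$ and $G_{2n}$ are
\[
(\ol0,\dots,\ol{2n-2},2n-1,\ol{2n},\dots,\ol{4n-2})_A
\quad\text{and}\quad
(0,\dots,2n-1,\ol{2n},2n+1,\dots,4n)_B.
\]

\begin{theorem}\label{C}
For every stationary input $X$ and every $n\ge1$,
\[
[0]_{C_nX}=[0]_{C_{n-1}X}+n(G_{2n}-G_{2n-1}).
\]
In particular {\rm\cite[Theorem 12]{ABRW}}, for i.i.d.\ input,
\[
\phi_{C_n}=\phi_{C_{n-1}}+n(G_{2n}-G_{2n-1}).
\]
\end{theorem}

\begin{proof}
The definitions give
\[
C_{n-1}X=\dil{n-1}\ero{2n-2}A=\dil{n-1}B,\qquad
U_nC_{n-1}X=\ero{n}\dil{2n-1}B.
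\]
Apply Lemma \ref{count}b) to $A$ with $(r,s)=(2n-2,n-1)$, and Lemma \ref{count}a) to $B$ with $(r,s)=(2n-1,n)$. Both times $d=n-1$, so the sum has the single term $w=1$, with coefficient $n$. Thus
\begin{equation}\label{steps}
[0]_{U_nC_{n-1}X}=[0]_{C_{n-1}X}-nG_{2n-1},\qquad
[0]_{C_nX}=[0]_{U_nC_{n-1}X}+nG_{2n}.
\end{equation}
Substituting the first equation into the second finishes the proof.
\end{proof}

For i.i.d.\ input, duality gives $\phi_{\mathcal F_n}(p)=1-\phi_{C_n}(q)$, exactly as in the proof of (\ref{fUL}).

\noindent\textbf{Example 2.} Let $X$ be i.i.d. For $n=1$ we have $A=B=X$, so $G_1=pq^2$ and $G_2=p^4q$. Then $\phi_{C_1}=p-pq^2+p^4q$, in agreement with (\ref{fLU}).

For $n=2$ we have $A=\dil{1}X$ and $B=\ero{2}A$. The word $1110111$ occurs in $A$ where $X$ shows $1001$ with a pair other than $00$ on each side. The word $000010000$ occurs in $B$ where $X$ shows $001100$ continued on each side, reading outwards, by $0$ or by $100$. Hence $G_3=p^2q^2(1-p^2)^2$ and $G_4=p^4q^2(p+p^2q)^2$, and we recover the polynomial of \cite[Section 5.2]{ABRW}:
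\[
\phi_{C_2}=3p^3+3p^4-9p^5+4p^6+4p^7-10p^8+4p^9+8p^{10}-8p^{11}+2p^{12}.
\]

\section{Conclusion}

Both theorems count the positions covered by erased runs. For $L_nU_n$, runs of each length $1,\dots,n$ can be erased in the last step, and this accounts for the coefficient $2+\dots+n$ in (\ref{fLU}). For $C_n$, the earlier steps leave only runs of length exactly $n$ to be erased, and this accounts for the factor $n$ in the recursion. By (\ref{steps}), $nG_{2n-1}$ is the probability that $U_n$ lifts a given entry of $C_{n-1}X$ above the threshold, and $nG_{2n}$ is the probability that $L_n$ then lowers a given entry to the threshold or below. Independence is needed only to evaluate these probabilities as polynomials in $p$.

\end{document}
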